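# The Best Inverse-Nonnegative Approximation, up to a Constant, of the Schur Complement in Poisson Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poisson control with local control, local observation or bound constraints leads to Schur complements $S=KM^{-1}K+D$, with $D$ diagonal and nonnegative. When $D=\beta^{-1}M$, the Pearson–Wathen approximation has condition number at most 2. We determine how well such approximations can perform for each individual $D$. We assume Dirichlet conditions on a convex polygon or polyhedron, a quasi-uniform mesh, a lumped mass matrix $M$, and a stiffness matrix $K$ that is an M-matrix. Among all preconditioners that dominate $S$ and have an entrywise nonnegative inverse, we find one that is least up to a constant independent of $D$ and of the mesh size $h$. It has the Pearson–Wathen form, and its shift is computed by $O(\log(2/h))$ Newton steps. For weights supported away from the boundary, its condition number stays bounded whenever that of any complex diagonal shift does. For control on the midplane of a square or cube, the best condition number with a nonnegative inverse has exact order $\min(h^{-1},\beta^{-1/3})$ for $\beta\le1$, and no diagonal shift is robust.

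**Key words and phrases:** PDE constrained optimization; preconditioning; Schur complement; M-matrix; lower bound.

## 1 Introduction

Consider the problem

$$\min_{y,q}\ \tfrac12\|y-\hat y\|_{L_2(\Omega)}^2+\tfrac\beta2\|q\|_{L_2(\omega)}^2\quad\text{s.t.}\quad-\nabla^2y=q\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,$$

where the control $q$ is carried by a subdomain, surface or finite set $\omega$. After discretization and mass lumping, the optimality system has the Schur complement

$$S=KM^{-1}K+M\mu,\tag{1.1}$$

with a diagonal *weight* $\mu\ge0$. Matrices of this form also arise from local observation, and in active set and interior point methods.

For $\omega=\Omega$ we have $\mu=\beta^{-1}I$. Pearson and Wathen [18] approximate $S$ by

$$\hat S(v)=(K+Mv)M^{-1}(K+Mv)\tag{1.2}$$

with the *shift* $v=\sqrt\mu$, and prove that the preconditioned eigenvalues lie in $[\frac12,1]$. This *matching* strategy is now widely used with variable weights, for which the upper bound can fail. One may then try another shift, nonsymmetric factors, or a sum of several factorized inverses.

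We show how much such changes can achieve, under the assumptions of Section 2.1. Let $\mathcal P$ be the class of symmetric positive definite matrices with an entrywise nonnegative inverse. For every weight we construct a matrix $\hat S_3\in\mathcal P$ of the form (1.2) such that

$$S\preceq C\hat S_3,\qquad\text{and}\qquad\hat S_3\preceq CP\quad\text{for every }P\in\mathcal P\text{ with }S\preceq P.$$

Here $\preceq$ is the order of quadratic forms, and $C$ is independent of $h$ and $\mu$. Two shifted solves are therefore as good as any member of $\mathcal P$, up to a constant, for each problem and each eigenvalue. This reduces lower bounds for the whole class to the study of one matrix.

Section 2 fixes the setting and reviews earlier preconditioners. In Section 3 we construct $\hat S_3$, prove its optimality, and compare it with complex shifts. Section 4 gives sharp rates for two model problems, and Section 5 concludes.

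## 2 Preconditioners for Poisson Control

### 2.1 Background

Throughout, $\Omega\subset\mathbb R^d$ is a bounded convex polygon or polyhedron, with $d\in\{2,3\}$. We use $\mathbf P_1$ elements on a shape regular, quasi-uniform mesh, or $\mathbf Q_1$ elements on a uniform grid of squares or cubes. The largest element diameter is $h\le1$. The interior nodes are $x_1,\dots,x_n$, with basis functions $\psi_i$, and $M=\operatorname{diag}(m_i)$ with $m_i=\int\psi_i$.

We assume that the stiffness matrix satisfies $k_{ij}\le0$ for $i\ne j$. This holds for planar Delaunay meshes, for nonobtuse tetrahedral meshes, and for the $\mathbf Q_1$ grids used in [18].

The symbols $\lesssim$ and $\approx$ hide constants that depend only on $\Omega$ and the mesh regularity. Further dependence is shown by a subscript. Between matrices these symbols refer to quadratic forms. Products, powers and inequalities of vectors are entrywise, and we identify a vector with the corresponding diagonal matrix. Put

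$$A=M^{-1}K,\qquad(u,u')=u^*Mu',\qquad\|u\|^2=(u,u).$$

Then $u^*Su=\|Au\|^2+\|\sqrt\mu\,u\|^2$ and $\|u\|\lesssim\|Au\|$. We have $m_i\approx h^d$ and $|k_{ij}|\lesssim h^{d-2}$.

We write $u_h$ for the finite element function with coefficients $u$, $I_h$ for nodal interpolation, and $B(x,r)$ for closed balls. Eigenvalues are numbered increasingly, and $\kappa=\lambda_n/\lambda_1$. A family of preconditioners is *robust* if $\kappa(P^{-1}S)$ is bounded over it.

A matrix with nonpositive off-diagonal entries is a nonsingular M-matrix if it is symmetric positive definite, or if it maps some positive vector to a positive vector. Its inverse is then nonnegative, and decreases entrywise when the diagonal is increased [3]. By the Hardy–Littlewood theorem, the maximal function

$$(\mathcal Mf)_i=\sup_{r\ge h}\ r^{-d}\sum_{x_j\in B(x_i,r)}m_j|f_j|$$

satisfies $\|\mathcal Mf\|\lesssim\|f\|$.

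### 2.2 Matching preconditioners

Rees, Dollar and Wathen [20] use $\hat S_1=\hat S(0)$, and [18] uses $\hat S_2=\hat S(\sqrt\mu)$. Matching has since been applied to boundary control [16], Moreau–Yosida penalties [17], active set methods [19] and interior point methods [15].

The lower eigenvalue bound $\frac12$ survives for variable weights, while the general upper bound depends on the problem [19, Proposition 4.4]. The closest analysis is that of Schiela and Ulbrich [21], who estimate the parameter dependence of such a preconditioner in function space. These works analyse prescribed shifts and do not optimize over them.

The class $\mathcal P$ contains $\hat S(v)$ for every $v\ge0$. More generally, it contains every positive definite $P$ with

$$P^{-1}=\sum_kL_k^{-T}W_kL_k^{-1},$$

where the $W_k$ are symmetric and entrywise nonnegative, and the $L_k$ are products of nonsingular M-matrices. The $L_k$ need not be sparse or symmetric, and the number of terms is unrestricted.

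### 2.3 Other preconditioners

For constant weights, an imaginary shift factorizes $S$ exactly [6]. Complex shifts can leave $\mathcal P$, so we treat them separately in Section 3.5.

Robust preconditioners for limited observation are obtained in [13, 14] from $H^2$-conforming discretizations and fourth order solves. The bounds of Haaf and Herzog [11] are uniform in the control and observation sets, but depend on $\beta$. Our lower bounds do not concern these methods.

## 3 An Optimal Approximation of the Schur Complement

### 3.1 Two preliminary results

The first result is the matrix case of a theorem of Aronszajn and Smith [1].

**Lemma 1.** *If $P\in\mathcal P$ and $u\in\mathbb R^n$, there is a vector $U\ge|u|$ with $U^TPU\le u^TPu$.*

*Proof.* Minimize $U^TPU$ subject to $U\ge|u|$. The optimality conditions give $f=PU\ge0$ and $f^TU=f^T|u|$. With $f'=f\operatorname{sign}(u)$,

$$(U^TPU)^2=(f'^Tu)^2\le(f'^TP^{-1}f')(u^TPu)\le(f^TP^{-1}f)(u^TPu).$$

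Finally, $f^TP^{-1}f=U^TPU$. $\square$

The second is a finite element version of the pointwise estimates of Calderón and Zygmund [5].

**Lemma 2.** *For each $u\in\mathbb C^n$ there are a function $w\in H^2\cap H^1_0$, depending linearly on $u$, and a vector $g\ge0$, such that*

$$\|w\|_{H^2}+h^{-1}\|w-u_h\|_{H^1}+h^{-2}\|w-u_h\|_{L_2}+\|g\|\lesssim\|Au\|,\tag{3.1}$$

$$|u_h(y)-\ell_i(y)|\le g_i\,(h+|y-x_i|)^2\qquad(y\in\bar\Omega,\ 1\le i\le n).\tag{3.2}$$

*Here $\ell_i(y)=u_i+p_i\cdot(y-x_i)$, and $p_i$ is the mean of $\nabla w$ over $\Omega\cap B(x_i,h)$.*

*Proof.* Let $f_h$ be the finite element function with $\int f_h\psi_i=(Ku)_i$, and solve $-\nabla^2w=f_h$ in $H_0^1$. Then $\|f_h\|_{L_2}\lesssim\|Au\|$, and $u_h$ is the Galerkin approximation of $w$. The bounds on $w$ follow from $H^2$ regularity on convex domains [10] and the standard error estimates [4].

Extend $G=|D^2w|+h^{-2}|u_h-I_hw|$ by zero, so that $\|G\|_{L_2}\lesssim\|Au\|$. Put

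$$g_i=\sup_{r\ge h}\Big(r^{-d}\int_{B(x_i,r)}G^{7/4}\Big)^{4/7}.$$

The maximal theorem in $L_{8/7}$ gives $\|g\|\lesssim\|Au\|$.

For $h\le r\lesssim1$, the set $\Omega_r=\Omega\cap B(x_i,r)$ is convex and contains a ball of radius $\gtrsim r$. Let $q_r$ be the affine function with the same mean and mean gradient as $w$ on $\Omega_r$. Since $7/4>d/2$, the Poincaré and Sobolev inequalities give $\sup_{\Omega_r}|w-q_r|\lesssim r^2g_i$. Thus $q_r-q_{2r}$ has value $O(r^2g_i)$ at $x_i$ and gradient $O(rg_i)$. Summation over dyadic radii yields $\sup_{\Omega_r}|w-q_h|\lesssim r^2g_i$.

The same bound holds for $I_hw-q_h$, because $I_h$ preserves affine functions and is stable in the maximum norm. An inverse inequality gives

$$\sup_{\Omega_r}|u_h-I_hw|\lesssim h^2(r/h)^{4d/7}g_i\le r^2g_i.$$

As $\ell_i=q_h+u_i-q_h(x_i)$, we obtain (3.2) after multiplying $g$ by a constant. $\square$

Equivalence of norms on affine functions now gives, for $h\le r\le1$,

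$$\sup_{\Omega\cap B(x_i,r)}|u_h|\lesssim r^{-d}\int_{\Omega\cap B(x_i,r)}|u_h|+r^2g_i.\tag{3.3}$$

Choosing the node $x_i\in B(x_j,r)$ with the smallest $g_i$, we deduce

$$|u_j|\lesssim r^{-d}\int_{\Omega\cap B(x_j,2r)}|u_h|+r^{2-d/2}\|Au\|.\tag{3.4}$$

We need two more elementary facts. For $\eta\in C_c^\infty(\Omega)$, integration by parts, the interpolation estimate and an inverse inequality give $|\int\nabla I_h\eta\cdot\nabla u_h|\lesssim\|D^2\eta\|_{L_2}\|u\|$. Hence

$$\|AI_h\eta\|\lesssim\|D^2\eta\|_{L_2}.\tag{3.5}$$

For $\zeta\in\mathbb R^n$, direct expansion gives

$$\operatorname{Re}(Au,\zeta^2u)=(\zeta u)^*K(\zeta u)-\sum_{i<j}|k_{ij}|(\zeta_i-\zeta_j)^2\operatorname{Re}(u_i\bar u_j).\tag{3.6}$$

### 3.2 The choice of shift

In [18], the difference $\hat S_2-S=2\beta^{-1/2}K$ is a stiffness matrix. We choose the shift so that a weighted form of this property survives. Let $\varphi_i=\operatorname{dist}(x_i,\partial\Omega)$. Then $\varphi_i\gtrsim h$, and $\varphi_i\approx\varphi_j$ at neighbouring nodes. Define

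$$\tilde\mu=\min(\max(\mu,1),h^{-4}),\qquad\tilde S=KM^{-1}K+M\tilde\mu,$$

so that $\tilde S\preceq S+M\lesssim S$.

We require $\hat S(v)\varphi=\tilde S\varphi$. This is a row sum condition of the kind used in modified incomplete factorizations [7]. It reads

$$F(v):=Zv+v^2-\tilde\mu=0,\qquad Zv=\varphi^{-1}\big(A(\varphi v)+vA\varphi\big).\tag{3.7}$$

Equation (3.7) is a weighted discrete form of $-\nabla^2v+v^2=\mu$, whose connection with $H^2$ capacity is due to Baras and Pierre [2].

The matrix $\hat S(v)-\tilde S$ has off-diagonal entries $k_{ij}(v_i+v_j)$ and maps $\varphi$ to $M\varphi F(v)$. With $z=u/\varphi$, it follows that

$$u^T(\hat S(v)-\tilde S)u=\sum_{i<j}|k_{ij}|(v_i+v_j)\varphi_i\varphi_j(z_i-z_j)^2+\sum_im_iF(v)_iu_i^2.\tag{3.8}$$

In particular, $\hat S(v)\succeq\tilde S$ whenever $v\ge0$ and $F(v)\ge0$.

The matrix $Z$ has nonpositive off-diagonal entries, and its absolute row sums are at most $C_0h^{-2}$ for a constant $C_0$. Put $\sigma=(C_0+1)h^{-2}$.

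**Lemma 3.** *Newton's method for (3.7), started at $v^{(0)}=\sigma\mathbf 1$, decreases to a solution $v_*\ge\sigma^{-1}\mathbf1$. Every iterate satisfies $F(v^{(k)})\ge0$, and $v^{(k)}\le2v_*$ for $k\ge2\log_2\sigma$.*

*Proof.* Since $1\le\tilde\mu\le h^{-4}$, we have $F(\sigma\mathbf1)\ge0\ge F(\sigma^{-1}\mathbf1)$. Suppose that $v=v^{(k)}$ is positive and $F(v)\ge0$. The Jacobian $J=Z+2v$ satisfies $Jv=F(v)+\tilde\mu+v^2>0$, so $J^{-1}\ge0$. The next iterate $v^+$ solves $Jv^+=\tilde\mu+v^2$. Therefore, for every vector $x$,

$$J(v^+-x)=(v-x)^2-F(x).$$

Taking $x=v$, $x=\sigma^{-1}\mathbf1$ and $x=v^+$ shows that $\sigma^{-1}\mathbf1\le v^+\le v$ and $F(v^+)\ge0$. The iterates thus decrease to a solution $v_*$.

Let $\theta_k=\max_i(1-v_{*,i}/v_i^{(k)})$. Taking $x=v_*$ gives

$$J(v^+-v_*)\le\theta_k^2v^2\le\theta_k^2Jv^+,$$

so $\theta_{k+1}\le\theta_k^2$. Since $\theta_0\le1-\sigma^{-2}$, we have $\theta_k\le e^{-1}$ once $2^k\ge\sigma^2$. $\square$

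Each step is one solve with the symmetric M-matrix $M\varphi J\varphi^{-1}$, which is $K$ plus a diagonal matrix. From now on, $v$ denotes any iterate with $k\ge2\log_2\sigma$. Our approximation is

$$\hat S_3=\hat S(v+s),\qquad s_i=\begin{cases}\sqrt{\mu_i}&\text{if }\mu_i>h^{-4},\\0&\text{otherwise.}\end{cases}$$

### 3.3 Optimality

The main step is to bound the shift on nonnegative vectors. We adapt Glaeser's inequality $|f'|^2\le2f\sup|f''|$ for $f\ge0$ [9] to the mesh and to the boundary condition.

**Lemma 4.** *Every $U\ge0$ satisfies $\|v_*U\|^2\lesssim U^T\tilde SU$.*

*Proof.* Apply Lemma 2 to $U$, and put $z=U/\varphi$. We may assume $g>0$, since otherwise $U=0$. Fix $i$, let $\bar x$ be a nearest boundary point, and put $\hat n=(x_i-\bar x)/\varphi_i$. We claim that

$$|p_i-z_i\hat n|\lesssim\sqrt{g_iU_i}+hg_i.\tag{3.9}$$

Since $U_h\ge0$, (3.2) gives

$$r|p_i|\le U_i+g_i(h+r)^2\qquad(0<r\le\varphi_i).\tag{3.10}$$

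If $U_i\le g_i\varphi_i^2$, take $r=\min(\varphi_i,h+\sqrt{U_i/g_i})$, which is comparable to $h+\sqrt{U_i/g_i}$. Then (3.10) bounds $|p_i|$ as required, and $z_i\le\sqrt{g_iU_i}$.

Otherwise put $a=g_i(h+\varphi_i)^2\lesssim g_i\varphi_i^2<U_i$. By (3.10), $\varphi_i|p_i|\le U_i+a$. Since $U_h(\bar x)=0$, we also have $\varphi_i\,p_i\cdot\hat n\ge U_i-a$. Hence

$$\varphi_i^2|p_i-z_i\hat n|^2\le(U_i+a)^2-2U_i(U_i-a)+U_i^2=4aU_i+a^2\lesssim\varphi_i^2g_iU_i.$$

This proves (3.9).

Now let $x_i,x_j$ be neighbours, labelled so that $z_i\ge z_j$. Convexity of $\Omega$ gives $\varphi_j\le\varphi_i+\hat n\cdot(x_j-x_i)$. By (3.2),

$$U_j\ge z_i\varphi_j-h|p_i-z_i\hat n|-4h^2g_i,$$

and so $0\le\varphi_j(z_i-z_j)\lesssim h\sqrt{g_iU_i}+h^2g_i$. Since $U_i\approx\varphi_jz_i$, Young's inequality also gives $U_i\lesssim U_j+h^2g_i$. Consequently

$$\varphi_i\varphi_j(z_i-z_j)^2\lesssim h^2g_i\min(U_i,U_j)+h^4g_i^2.$$

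Insert this in (3.8), and use $F(v_*)=0$ and $v_*\lesssim h^{-2}$. The result is

$$\|v_*U\|^2+2(AU,v_*U)-\|\sqrt{\tilde\mu}\,U\|^2\lesssim\|g\|\,\|v_*U\|+\|g\|^2.$$

Since $\|g\|\lesssim\|AU\|$, Young's inequality completes the proof. $\square$

As $v\le2v_*$ and $s\le\sqrt\mu$, Lemma 4 implies

$$u^T\hat S_3u\lesssim u^TSu+U^T\tilde SU\qquad\text{whenever }U\ge|u|.\tag{3.11}$$

**Theorem 5.** *Under the assumptions of Section 2.1, the following hold for every weight $\mu\ge0$.*

1. *$\hat S_3\in\mathcal P$ and $\lambda_n(\hat S_3^{-1}S)\approx1$.*
2. *If $P\in\mathcal P$ and $S\preceq P$, then $\hat S_3\lesssim P$.*
3. *For every $P\in\mathcal P$ and every $j$,*

$$\frac{\lambda_j(P^{-1}S)}{\lambda_n(P^{-1}S)}\lesssim\lambda_j(\hat S_3^{-1}S).$$

*In particular, $\kappa(\hat S_3^{-1}S)\approx\inf_{P\in\mathcal P}\kappa(P^{-1}S)$.*

*Proof.* For part 2, take $U$ from Lemma 1. Then $U^T\tilde SU\lesssim U^TPU\le u^TPu$, and (3.11) applies. Part 3 follows by applying part 2 to $\lambda_n(P^{-1}S)P$ and using the min-max principle.

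We have $\hat S_3\in\mathcal P$ because $K+M(v+s)$ is an M-matrix. Part 3 with $j=n$ gives $\lambda_n(\hat S_3^{-1}S)\gtrsim1$. It remains to prove $S\lesssim\hat S_3$.

Put $f=(A+v+s)u$ and $U=(A+v)^{-1}|f|$. Then $U\ge|u|$, and $U^T\tilde SU\le\|f\|^2$ by (3.8). The $i$th rows of the two systems give

$$(a_{ii}+v_i+s_i)|u_i|\le|f_i|+\sum_{j\ne i}|a_{ij}|U_j=(a_{ii}+v_i)U_i\lesssim h^{-2}U_i.$$

Where $s_i>0$ we have $\tilde\mu_i=h^{-4}$, so $\|su\|\lesssim\|f\|$. Using (3.8) again,

$$u^TSu\le u^T\tilde Su+\|su\|^2\le\|f-su\|^2+\|su\|^2\lesssim\|f\|^2=u^T\hat S_3u.\qquad\square$$

The next bound requires no information about the weight. Theorem 9 shows that it is sharp.

**Theorem 6.** *For every weight $\mu\ge0$, we have $\kappa(\hat S_3^{-1}S)\lesssim h^{-1}$.*

*Proof.* By (3.11) with $U=|u|$, it suffices to prove $\|AU\|^2\lesssim h^{-1}\|Au\|^2$.

Apply Lemma 2 to $u$. At every node, including boundary nodes, let $b_j$ be the mean of $|\nabla w|$ over $\Omega\cap B(x_j,h)$. The function $b_h$ with these nodal values is a local averaging interpolant of $|\nabla w|\in H^1$, so $\|b_h\|_{H^1}\lesssim\|Au\|$. Let $b$ be its vector of interior values. By (3.2), neighbours satisfy $|u_i-u_j|\le hb_i+4h^2g_i$.

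Choose signs $\tau_i=\pm1$ with $\tau_iu_i=U_i$, and put $f=\tau Au-AU$. Then

$$0\le f_i=m_i^{-1}\sum_{j\ne i}|k_{ij}|(|u_j|-\tau_iu_j)\lesssim h^{-1}b_i+g_i,$$

because each bracket lies between $0$ and $2|u_i-u_j|$. Hence $\|f\|^2\lesssim h^{-1}(f,b)+\|f\|\|g\|$, and it is enough to show $(f,b)\lesssim\|Au\|^2$.

The term $(\tau Au,b)$ satisfies this bound. For the other term,

$$(AU,b)=\int\nabla U_h\cdot\nabla b_h-\sum_{x_j\in\partial\Omega}b_j\int\nabla U_h\cdot\nabla\psi_j.$$

The first integral is $O(\|Au\|^2)$, since $U^TKU\le u^TKu$. The boundary sum is at most a constant times $\sum h^{d-1}b_j(b_i+hg_i)$, taken over boundary nodes $x_j$ and their interior neighbours $x_i$. This is also $O(\|Au\|^2)$, because the integral of $b_h^2$ over the boundary strip of width $2h$ is $O(h\|b_h\|_{H^1}^2)$. $\square$

### 3.4 A geometric description

Let $\nu$ be the measure with mass $m_j\mu_j$ at $x_j$. In analogy with Shen's critical radius for Schrödinger operators [22], define

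$$\rho_i=\min\Big(1,\ \inf\{r\ge h:\ \nu(B(x_i,r))\ge r^{d-4}\}\Big).$$

Inclusion of balls shows that $|\rho_i-\rho_j|\le|x_i-x_j|$. For $0<\delta\le1$, put $\|u\|_\delta^2=\sum_{\varphi_i\ge\delta}m_i|u_i|^2$. We call the weight *$\delta$-interior* if $\mu_i=0$ whenever $\varphi_i<2\delta$.

**Theorem 7.** *For every weight and every $u\in\mathbb R^n$,*

$$\|\rho^{-2}u\|_\delta^2\lesssim_\delta u^T\hat S_3u\lesssim u^TSu+\|\rho^{-2}u\|^2.$$

*If the weight is $\delta$-interior, then $\hat S_3\approx_\delta S+M\rho^{-4}$.*

*Proof.* The upper bound uses the separation argument of Everitt and Giertz [8]. Put $\zeta=\Lambda/\rho$ with a constant $\Lambda$, and

$$U=(A+\zeta^2)^{-1}|(A+\zeta^2)u|\ge|u|.$$

Neighbours satisfy $|\zeta_i-\zeta_j|\le\Lambda^{-1}h\zeta_i\zeta_j$. For sufficiently large $\Lambda$, (3.6) therefore gives $(AU,\zeta^2U)\ge-\frac12\|\zeta^2U\|^2$. Hence

$$\|AU\|+\|\rho^{-2}U\|\lesssim\|(A+\zeta^2)U\|\lesssim\|Au\|+\|\rho^{-2}u\|.$$

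Let $G=g+\mathcal M(\rho^{-2}U)$, with $g$ from Lemma 2 for $U$. By (3.3), $U_j\lesssim\rho_i^2G_i$ when $|x_i-x_j|\le\rho_i$. For each $j$, square this bound and average it over the nodes $x_i\in B(x_j,\rho_j/3)$. These nodes have total mass $\gtrsim\rho_j^d$, and satisfy $\rho_i\approx\rho_j$ and $|x_i-x_j|\le\rho_i/2$. Thus

$$\|\sqrt{\tilde\mu}\,U\|^2\lesssim\sum_im_iG_i^2\,\rho_i^{4-d}\sum_{x_j\in B(x_i,\rho_i/2)}m_j\tilde\mu_j\lesssim\|G\|^2.$$

The last step uses the definition of $\rho_i$ and $\tilde\mu\le\mu+1$ if $\rho_i\ge2h$, and $\tilde\mu\le h^{-4}$ otherwise. Now (3.11) gives the upper bound.

For the lower bound, Lemma 1 and Theorem 5 supply $U\ge|u|$ with $U^TSU\lesssim u^T\hat S_3u$. Apply Lemma 2 to this $U$. Nodes with $\rho_i\ge\delta/2$ contribute $O_\delta(\|u\|^2)$, so consider only $I=\{i:\varphi_i\ge\delta,\ \rho_i<\delta/2\}$.

For $i\in I$, let $a_i=U_j$ be the least nodal value of $U$ in $B_i=B(x_i,\rho_i)$. The point $y=2x_j-x_i$ lies in $\Omega$, and $U_h(y)\ge0$. Hence

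$$U_i=2\ell_i(x_j)-\ell_i(y)\le2a_i+C\rho_i^2g_i.\tag{3.12}$$

Fix $\tau>0$. From the balls $B_i$ with $i\in I$ and $a_i>\tau$, select disjoint balls greedily in order of increasing radius. Each $B_i$ meets a selected $B_k$ with $\rho_k\le\rho_i$, and then $3\rho_i\ge\rho_k+|x_i-x_k|$. Since $d<4$,

$$\sum_{i\in I,\ a_i>\tau}m_i\rho_i^{-4}\lesssim\sum_{k\text{ selected}}\rho_k^{d-4}\le\sum_{k\text{ selected}}\nu(B_k)\le\nu\{x_j:U_j>\tau\}.$$

Integration against $2\tau\,d\tau$ gives $\sum_Im_i\rho_i^{-4}a_i^2\lesssim\|\sqrt\mu\,U\|^2$. Together with (3.12), this proves the lower bound.

For a $\delta$-interior weight, $\varphi_i<\delta$ implies $\rho_i\ge\delta$, which gives the last assertion. $\square$

### 3.5 Complex shifts

We now allow an arbitrary complex diagonal shift. The exponent below is not optimized.

**Theorem 8.** *Let $X$ be complex and diagonal, let $L=K+MX$ be nonsingular, and put $P=L^*M^{-1}L$. Suppose that $\mu$ vanishes at some node with no neighbour on $\partial\Omega$. Then*

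$$\|\rho^{-2}u\|_\delta^2\lesssim_\delta\kappa(P^{-1}S)^{113}\,u^*Su.\tag{3.13}$$

*For every $\delta$-interior weight, $\kappa(\hat S_3^{-1}S)\lesssim_\delta\kappa(P^{-1}S)^{113}$.*

*Proof.* Put $T=A+X$. We first show that $S\preceq tP$, with $t\ge1$, implies

$$\|\rho^{-2}u\|_\delta^2\lesssim_\delta t^{113}\|Tu\|^2.\tag{3.14}$$

We have $\|AT^{-1}\|\le\sqrt t$. Since $MA$ and $MT$ are symmetric, transposition gives $\|T^{-1}A\|\le\sqrt t$.

Fix a node with $\varphi_i\ge\delta$. Put $\gamma=C_1t^{12}$, with a large constant $C_1$ chosen last, and $R=\gamma\rho_i$. Nodes with $R>\delta/3$ contribute $O_\delta(t^{48}\|u\|^2)=O_\delta(t^{49}\|Tu\|^2)$ to (3.14), so assume $R\le\delta/3$.

Rescale lengths so that $R=1$. This multiplies $A$, $X$ and $g$ by $R^2$, and $\mu$ by $R^4$. It preserves the hypothesis $S\preceq tP$ and (3.2)–(3.6). In the new units, $h\le1/\gamma$ and $\nu(B(x_i,1))\ge\gamma$.

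*Step 1: $|X|$ is bounded below on a set of substantial mass.* Let $\eta$ interpolate a fixed smooth function that equals 1 on $B(x_i,1)$ and is supported in $B(x_i,2)$. Put $z=T^{-1}A\eta$ and $e=\eta-z$, so that $Ae=Xz$. By (3.5),

$$\|z\|+\|\sqrt\mu\,z\|+\|e\|+\|Ae\|\lesssim\sqrt t.$$

Some node $x_j\in B(x_i,1)$ therefore has $|z_j|\le\frac12$, and hence $|e_j|\ge\frac12$. Inequality (3.4) with $r=1$ gives $\max|e|\lesssim\sqrt t$. With $r=c/t$ and $c$ small, it gives $\int_{B(x_i,2)}|e_h|^4\gtrsim t^{-d}$.

Let $N\ge3$, and let $\zeta$ be a cutoff with Lipschitz constant $1/N$ that equals 1 on $B(x_i,N)$ and 0 outside $B(x_i,2N)$. Ladyzhenskaya's inequality

$$\|f\|_{L_4}^4\lesssim\|f\|_{L_2}^{4-d}\|\nabla f\|_{L_2}^d\qquad(f\in H^1(\mathbb R^d))$$

yields $(\zeta e)^*K(\zeta e)\gtrsim t^{-1-4/d}\ge t^{-3}$.

Let $E$ be the set of nodes in $B(x_i,2N)$ with $|X_k|\ge\tau$, and write $|E|=\sum_Em_k$. In (3.6), split $(Ae,\zeta^2e)=(Xz,\zeta^2e)$ over $E$ and its complement. This gives

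$$t^{-3}\lesssim t\,\big(|E|^{1/2}+\tau+N^{-2}\big).$$

With $\tau=ct^{-4}$ and $N=Ct^2$, we conclude that $|E|\gtrsim t^{-8}$.

*Step 2: a pointwise Hardy inequality, in the manner of [12].* Apply Lemma 2 to $u$. If $u_i\neq0$, multiplication by a unimodular scalar lets us assume $u_i>0$. For $\theta\le\frac12$, the points of $B(x_i,2N)$ with $|\operatorname{Re}\ell_i|\le\theta u_i$ lie in a slab of width $8\theta N$. The nodes among them have mass

$$\lesssim N^{d-1}(\theta N+h)\lesssim\theta t^6+t^4/\gamma.$$

For $\theta=ct^{-14}$ and $C_1$ large, this mass is at most $|E|/2$. At the remaining nodes of $E$, (3.2) gives $\theta u_i\le\tau^{-1}|X_ku_k|+CN^2g_i$. Averaging over them,

$$u_i\lesssim\theta^{-1}\big(\tau^{-1}|E|^{-1}N^d\,\mathcal M(Xu)_i+N^2g_i\big)\lesssim t^{32}\big(\mathcal M(Xu)_i+g_i\big).$$

In the original units this reads $\rho_i^{-2}|u_i|\lesssim t^{56}(\mathcal M(Xu)_i+g_i)$. Since $\|Xu\|+\|g\|\lesssim\sqrt t\,\|Tu\|$, (3.14) follows.

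*Step 3: condition numbers.* Let $\lambda_1,\lambda_n$ be the extreme eigenvalues of $P^{-1}S$. If $\lambda_n\le\frac14$, then $\|Au\|\le\frac12\|Tu\|$, so $P\approx M|X|^2\in\mathcal P$. Theorems 5 and 7 then give (3.13) with exponent 1.

Otherwise take $t=4\lambda_n$ in (3.14). The left side of (3.13) is then $\lesssim_\delta\lambda_n^{113}\lambda_1^{-1}u^*Su$, so it suffices to show $\lambda_1\lesssim1$. At the node $x_k$ of the hypothesis, $\sum_{j\ne k}|k_{jk}|=k_{kk}\gtrsim h^{d-2}$. The coordinate vector $e_k$ therefore satisfies

$$e_k^TPe_k\ge\sum_{j\ne k}k_{jk}^2/m_j\gtrsim h^{d-4}\gtrsim e_k^TSe_k.$$

Finally, let the weight be $\delta$-interior. If $h$ is small in terms of $\delta$, such a node exists, and the last assertion follows from (3.13) and Theorem 7. For larger $h$ it follows from Theorem 6. $\square$

**Note.** For a family of $\delta$-interior weights with $\delta$ fixed, Theorems 5, 7 and 8 show that the following are equivalent:

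- some choice of preconditioners in $\mathcal P$ is robust;
- some choice of complex diagonal shifts is robust;
- $\hat S_3$ is robust;
- the Rellich-type inequality $\|\rho^{-2}u\|^2\le Cu^TSu$ holds with a uniform constant.

## 4 Results for Model Problems

We evaluate the optimum analytically for two problems, with $0<\beta\le1$.

In the first, $\Omega=(0,1)^d$ and the control acts on the midplane $\Gamma=\{x^{(1)}=\frac12\}$. We assume that $\Gamma$ is a union of element faces (edges if $d=2$). The weight is given by $m_i\mu_i=\beta^{-1}\int_\Gamma\psi_i$.

**Theorem 9.** *For midplane control, put $\varepsilon=\max(h,\beta^{1/3})$. Then*

$$\lambda_j(\hat S_3^{-1}S)\approx\min\big(1,\varepsilon j^{1/(d-1)}\big)\qquad(1\le j\le n).$$

*Consequently $\inf_{P\in\mathcal P}\kappa(P^{-1}S)\approx\min(h^{-1},\beta^{-1/3})$. Every complex diagonal shift has $\kappa(P^{-1}S)\gtrsim\varepsilon^{-1/113}$.*

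*Proof.* Put $\xi=x^{(1)}-\frac12$. Balls centred on $\Gamma$, with $Ch\le r\le1$, have $\nu$-mass $\approx\beta^{-1}r^{d-1}$. Hence $\rho\approx\varepsilon+|\xi|$.

For the upper bound on $\lambda_j$, Theorem 5 lets us assume that $\varepsilon j^{1/(d-1)}$ is small. Choose $j$ disjoint balls $B(y_k,H)$, centred on $\Gamma$ and at distance at least $\frac14$ from $\partial\Omega$, with $H\approx j^{-1/(d-1)}$. Let $\chi$ be a smooth cutoff supported in $B(0,1)$ and equal to 1 on $B(0,\frac12)$. Let $u$ interpolate $\sum_kc_k\,\xi\,\chi((x-y_k)/H)$.

This function vanishes on $\Gamma$. Using (3.5) for the first bound below, and the nodes with $\varepsilon\le\xi\le4\varepsilon$ for the second, we obtain

$$u^TSu\lesssim H^{d-2}\sum c_k^2,\qquad\|\rho^{-2}u\|_{1/4}^2\gtrsim\varepsilon^{-1}H^{d-1}\sum c_k^2.$$

Theorem 7 and the min-max principle give $\lambda_j\lesssim\varepsilon/H$. For small $\varepsilon$, the case $j=1$ and (3.13) give the assertion on complex shifts. For other $\varepsilon$ that assertion is trivial.

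For the lower bound, take any $u$, with $w$ as in Lemma 2. On each line normal to $\Gamma$,

$$|w(\xi)|\le|w(0)|+|\xi|\,|\partial_\xi w(0)|+\Big|\xi\int_0^\xi|\partial_\xi^2w|\Big|.$$

The one-dimensional Hardy inequality and (3.1) give

$$\|\rho^{-2}u\|^2\lesssim\varepsilon^{-3}\|w\|_{L_2(\Gamma)}^2+\varepsilon^{-1}\|\partial_\xi w\|_{L_2(\Gamma)}^2+\|Au\|^2.$$

By (3.1) and the trace inequality, $\|w-u_h\|_{L_2(\Gamma)}^2\lesssim h^3\|Au\|^2$. The first term on the right is therefore $O(u^TSu)$. The second is $O(\varepsilon^{-1}\|Au\|^2)$, so Theorem 7 settles $j=1$.

For $j\ge2$, put $m=\lfloor(j-1)^{1/(d-1)}\rfloor$ and divide the layer $0<\xi<1/(2m)$ into $m^{d-1}$ boxes of width $1/m$. Require $\partial_\xi w$ to have mean zero on each box. These are at most $j-1$ linear conditions on $u$. Under them, the scaled trace and Poincaré inequalities give $\|\partial_\xi w\|_{L_2(\Gamma)}^2\lesssim m^{-1}\|Au\|^2$. Hence $\lambda_j\gtrsim\min(1,\varepsilon m)$. $\square$

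In the second problem, the control acts at one node $x_k$ with $\varphi_k\ge2\delta$, so that $M\mu=\beta^{-1}e_ke_k^T$. It shows how far the usual shift can be from the optimum.

**Theorem 10.** *For point control, put $\varepsilon=\max(h,\beta^{1/(4-d)})$. With constants depending also on $\delta$,*

$$\kappa(\hat S_3^{-1}S)\approx\begin{cases}\log^2(2/\varepsilon),&d=2,\\1,&d=3.\end{cases}$$

*If $\beta\le h^{4-d}$ and $h$ is sufficiently small, the usual choice $\hat S_2=\hat S(\sqrt\mu)$ has*

$$\kappa(\hat S_2^{-1}S)\gtrsim\begin{cases}h^{-2}\log^{-2}(2/h),&d=2,\\h^{-1},&d=3.\end{cases}$$

*Proof.* Place the origin at $x_k$, so that $\rho\approx\varepsilon+|x|$. By (3.2), $|u_i|\lesssim|u_k|+\rho_i|p_i|+\rho_i^2g_i$. Thus

$$\|\rho^{-2}u\|^2\lesssim\varepsilon^{d-4}u_k^2+\int_\Omega\frac{|\nabla w|^2}{(\varepsilon+|x|)^2}+\|Au\|^2,$$

where $\varepsilon^{d-4}\le\beta^{-1}$. For $d=3$, apply Hardy's inequality $\|f/|x|\|_{L_2}\lesssim\|f\|_{H^1}$ to $\nabla w$. For $d=2$, use its logarithmic form, in which $|x|$ is replaced by $|x|\log(R_0/|x|)$ with $R_0=3\operatorname{diam}\Omega$. Theorem 7 gives the upper bounds.

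For the lower bound when $d=2$, interpolate $\chi(x/\delta)\,x^{(1)}\log(\varepsilon^2+|x|^2)$. For small $\varepsilon$, this vector has $u^TSu\lesssim\log(2/\varepsilon)$ by (3.5), whereas

$$\|\rho^{-2}u\|^2\gtrsim\int_{C\varepsilon}^{\delta/4}\log^2(1/r)\,\frac{dr}r\gtrsim\log^3(2/\varepsilon).$$

For $\hat S_2$, vectors vanishing at $x_k$ show that $\lambda_1\le1$. Now take $u=(A+\sqrt\mu)^{-1}\mathbf1$, so that $u^T\hat S_2u\lesssim1$. The number $a=m_k\sqrt{\mu_k}\,u_k$ satisfies

$$a\big((K^{-1})_{kk}+\sqrt{\beta/m_k}\big)=(A^{-1}\mathbf1)_k\gtrsim1.$$

The last bound holds because the Galerkin solutions of $-\nabla^2y=1$ converge uniformly. By the discrete Sobolev inequality, $(K^{-1})_{kk}$ is $O(\log(2/h))$ for $d=2$ and $O(h^{-1})$ for $d=3$. Also $\sqrt{\beta/m_k}\lesssim h^{2-d}$. The result follows from $u^TSu\ge a^2/m_k$. $\square$

## 5 Conclusions

In the setting of Section 2.1, the factorized form of Pearson and Wathen is optimal for every weight, up to a constant, among preconditioners with a nonnegative inverse. The usual shift can be far from this optimum, and the shift obtained from (3.7) always attains it. For midplane control the optimum itself grows like $\min(h^{-1},\beta^{-1/3})$. A robust Schur complement approximation for that problem must therefore lie outside $\mathcal P$, and cannot come from a single diagonal shift, even a complex one.

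All bounds refer to exact application of the preconditioner. We have not computed the constants or analysed multigrid approximations of the shifted solves. Whether the exponent in Theorem 8 can be reduced to 1 remains open.
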